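# Optimal online hierarchical clustering approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Online hierarchical clustering asks for a good tree after every arrival in a stream of points. For the Moseley–Wang (MW) revenue, the OTD algorithm of Rajagopalan et al. (2019) gives a $\beta/3$-approximation on $\beta$-well-separated data, and a random tree gives $1/3$ in expectation. We give two algorithms that need no separation assumption. The first, *BTD*, is deterministic and never relocates a point. It achieves $1/3-o(1)$ on all integer similarities with $o(n)$ bits. The second, *OLR*, is randomized and achieves $1/2-\varepsilon$ on arbitrary nonnegative similarities, relocating $O(\log(1/\varepsilon))$ leaves per arrival on average. With $O(\log n)$ relocations per arrival it achieves $1/2$. We also prove matching limits. No algorithm beats $1/3$ without relocations, the $\log(1/\varepsilon)$ dependence is necessary, and no algorithm beats $1/2$ with $o(n)$ relocations per arrival.

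## 1 Introduction

A hierarchical clustering organizes a dataset into nested groups. When the data arrives as a stream, the hierarchy is in use while it is being built, and frequent reorganization is costly. This calls for algorithms that are:

- *general*, needing no cluster structure in the input;
- *stable*, rarely changing the placement of earlier points; and
- *accurate*, staying close to an optimal hierarchy in every round.

Rajagopalan et al. (2019) studied this problem for the revenue of Moseley and Wang (2017). Their top down algorithm, OTD, never relocates a point. It is a $\beta/3$-approximation under a separation assumption with parameter $\beta\le1$, but without the assumption its ratio can be $O(1/n)$ (§3.1). A random tree can also be maintained without relocations, and earns $1/3$ in expectation. To our knowledge, the only previous way to exceed $1/3$ on general similarities was to rerun an offline algorithm, which may relocate every point in every round.

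This paper determines how much accuracy a given degree of stability allows. Our contributions are the following.

1. We remove the separation assumption in the setting of OTD. The deterministic algorithm BTD makes one top down pass per point. For integer similarities of total weight $W$, it achieves ratio $1/3-O(\sqrt{\log(nW)/n})$ and visits $O(\log(nW))$ nodes per pass (Theorem 1).
2. We raise the ratio from $1/3$ to $1/2$. For all nonnegative similarities, OLR achieves $1/2-\varepsilon$ with $O(\log(1/\varepsilon))$ amortized leaf moves per arrival, and $1/2$ with $O(\log n)$ (Theorem 2).
3. We show that these ratios are optimal, even with unlimited computation (Theorem 3). In particular, the best ratio with $r$ amortized moves per arrival is
$$\tfrac12-2^{-\Theta(r)}\qquad\text{as the constant }r\text{ grows.}$$

§2 fixes the model and reviews earlier work. §3 and §4 present the two algorithms, and §5 the impossibility results. Complete proofs are in Appendix A.

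## 2 Background and related work

### 2.1 Hierarchical clustering: definition and objective

A *hierarchy* on $[n]=\{1,\dots,n\}$ is a rooted binary tree with leaf set $[n]$. We identify each node with the set of leaves below it, called a *cluster*. Thus $\operatorname{lca}(i,j)$ is the smallest cluster containing $i$ and $j$.

**Definition 1 (MW revenue).** Given symmetric similarities $w_{ij}\ge0$, a hierarchy $T$ on $[n]$ has revenue
$$\operatorname{Rev}(T)=\sum_{i<j}w_{ij}\,\bigl(n-|\operatorname{lca}(i,j)|\bigr).$$

This objective is the complement of the cost of Dasgupta (2016). Write $w(A)$ for the total similarity inside a set $A$, and $w(A,B)$ for the total between disjoint sets. Let $W_n=w([n])$, and let $\mathrm{OPT}_n$ be the maximum revenue on $[n]$. A pair earns at most $n-2$, and earns $(n-2)/3$ on average when the leaves of a tree are labelled at random. Hence
$$\tfrac13(n-2)W_n\le\mathrm{OPT}_n\le(n-2)W_n.\tag{1}$$

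### 2.2 Offline algorithms

Average linkage is a $1/3$-approximation (Moseley and Wang, 2017). The ratio was raised to $0.336$ by Charikar et al. (2019), to $0.4246$ by Ahmadian et al. (2019), and to $0.585$ by Alon et al. (2020). We use the last result in the following form.

**Fact 1 (Alon et al., 2020, Theorem 4.1).** There is a randomized polynomial-time algorithm OFF that returns a hierarchy of expected revenue at least $0.58\,\mathrm{OPT}_n$.

Using $0.58$ in place of $0.585$ absorbs lower-order terms, including the effect of padding odd $n$ with one isolated point. Small instances can be solved by enumeration.

### 2.3 The online hierarchical clustering problem

In round $t$, the algorithm learns $w_{it}$ for $i<t$ and must produce a hierarchy $T_t$ on $[t]$. It does not know the length of the stream. To *insert* a point at a node $S$ is to make it the sibling of $S$ under a new parent. To *move* a leaf is to delete it, suppress its parent, and insert it again. A round consists of the insertion of point $t$ and any number of moves.

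**Definition 2 (Ratio and recourse).** An algorithm is *$c$-competitive* if $\mathbb E\operatorname{Rev}(T_n)\ge c\,\mathrm{OPT}_n$ for every fixed stream and every $n$. It has *recourse* $r(n)$ if, for every fixed stream and every $n$, it makes at most $n\,r(n)$ moves in expectation during the first $n$ rounds.

OTD has recourse zero. So does the random tree: give each point a random infinite bit string and maintain the trie of these strings.

Other online methods offer guarantees of a different kind. PERCH (Kobren et al., 2017) recovers a flat clustering of separated data. OHAC (Rajagopalan et al., 2019) restructures its tree in each round, and its revenue is evaluated empirically. Rajagopalan et al. (2021) prove approximation guarantees for hyperplane-based trees on metric data in $\mathbb R^d$. Bounded recourse has been studied for flat clustering, for example by Lattanzi and Vassilvitskii (2017).

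Our results differ from these in two ways. They compare against the optimal hierarchy without geometric or separation assumptions, and they come with limits that apply to every online algorithm.

## 3 Balanced top down clustering (BTD)

### 3.1 The BTD algorithm

OTD descends to the child of larger average similarity, whatever its size. This can fail even on $0/1$ similarities. On an even number $N\ge4$ of points with no similarities, OTD builds a caterpillar. Let the next point have similarity $1$ to the $N/2$ highest leaves. OTD pairs it with the highest leaf and earns $N-1$, whereas the optimum is at least $N^2/4$.

BTD weighs similarity against balance. For a split $(A,B)$ of a cluster, define its *surplus* and *tilt* by
$$U=w(A)+w(B)-w(A,B),\qquad \theta=\frac{|A|-|B|}{|A|+|B|+2}.$$
A new point $x$ *chooses* $A$ if
$$w(x,A)-w(x,B)>\theta\,U,\tag{2}$$
and chooses $B$ if the reverse strict inequality holds. In case of equality it chooses a side of minimum size.

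Every node is marked *open* or *closed*, and leaves are closed. The split of an open node is the pair of its children. The split of a closed node $S$ is $(S,\emptyset)$. Starting at the root, BTD processes $x$ at a node $S$ as follows.

- **(i)** If $S$ is open, recurse into the child that $x$ chooses.
- **(ii)** If $S$ is closed, insert $x$ at $S$. Mark the new parent closed if $x$ chooses the side $S$, and open if it chooses the empty side.

### 3.2 Approximation guarantee for BTD

**Theorem 1.** Suppose the similarities are nonnegative integers. In every round $n$ with $W_n>0$, BTD satisfies
$$\operatorname{Rev}(T_n)\ \ge\ \frac{n-\sqrt{\Lambda n}}{3}\,W_n,\qquad\text{where }\Lambda=2\ln\bigl(2(n+1)W_n\bigr).$$
In particular, its ratio is at least $\frac13\bigl(1-\sqrt{\Lambda/n}\bigr)$. Round $n$ visits $O(\Lambda)$ nodes.

*Proof sketch (full proof in Appendix A.1).* Under rule (2), the surplus grows at least as fast as the wealth of a gambler who bets a fraction $|\theta|$ on the larger side. A lopsided split would make this wealth exponentially large, but $U\le W_n$. So every split is nearly balanced. Since $U\ge0$, each split also leaves at least half of its weight uncut. These two properties let the usual analysis of the random tree go through. ∎

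The wealth potential comes from universal betting (Cover, 1991; Orabona and Pál, 2016). Here it is used to force balance.

The ratio is $1/3-o(1)$ whenever the similarities have $o(n)$ bits. Theorem 3(e) shows that no deterministic algorithm without moves can extend this to $O(n)$ bits. Real similarities can be truncated to their $h$ leading bits, which multiplies the ratio by at least $1-2^{1-h}$. Since BTD is invariant under scaling, the theorem then applies with $\Lambda=O(h+\log(n\Delta))$, where $\Delta$ is the ratio of the largest to the smallest positive similarity.

**Complexity of BTD.** Each node stores $|S|$ and $w(S)$, so a visit needs $O(1)$ evaluations of $w(x,\cdot)$. As with OTD, these take constant time for moment-based similarities in fixed dimension, such as the dot product. For polynomially bounded integer weights, an update then costs $O(\log n)$ in the worst case. The cost of OTD is bounded by the depth of its tree, which can be linear.

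## 4 Online lazy rebuilding (OLR)

### 4.1 Two ways to maintain a hierarchy

A standard approach to low recourse is to rebuild only when the input has grown by a constant factor. A tree computed by OFF stays good until the total weight grows by one percent. However, this may happen in every round.

In that case a different tree works. When the weight grows quickly, nearly all of it touches a few recent points. We put those points at the bottom of a random caterpillar.

**Definition 3 (Random caterpillar).** Fix one uniformly random priority order on the points of the stream. For $q<t$, list the points of $[q]$ by priority, followed by $q+1,\dots,t$. The hierarchy $\operatorname{Cat}(q,t)$ has as its clusters the singletons and the suffixes of this list.

A pair earns the number of points that precede both of its members. So every pair not contained in $[q]$ earns at least $(q-1)/2$ in expectation. If there are $m$ recent points, the resulting ratio falls short of $1/2$ by about $m/t$. Since OFF exceeds $1/2$ by a constant, using it with probability $\Theta(m/t)$ makes up the difference. The expected cost is only $O(m)$ moves.

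### 4.2 The OLR algorithm

Fix $\varepsilon\in[0,1/2]$ and put $\varepsilon_s=\max\{\varepsilon,1/s\}$. While the total weight is zero, OLR inserts each point at the root. From the first round with positive weight, it works in *epochs*. An epoch starting in round $s$ has parameters
$$q=\max\{j: W_j\le\varepsilon_sW_s\},\qquad m=s-q,\qquad p=\min\{1,\,25m/s\}.$$
Note that $1\le q<s$. The next epoch starts in the first round $t>s$ with $t=s+m$ or $W_t>1.01\,W_s$. With probability $p$ the epoch is *heavy*, and otherwise it is *light*.

- **(i)** A heavy epoch sets $T_s$ to the output of OFF on $[s]$, and inserts its later points at the root.
- **(ii)** A light epoch sets $T_t=\operatorname{Cat}(q,t)$ in each of its rounds.

Neither kind makes a move after its first round.

To bound the number of moves on every run, we select heavy epochs by systematic sampling (Madow, 1949). Draw one uniform $\xi\in[0,1)$, generating its bits as needed. Epoch $e$ is heavy when
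$$\lfloor\xi+p_1+\dots+p_e\rfloor>\lfloor\xi+p_1+\dots+p_{e-1}\rfloor.$$
The variable $\xi$, the priority order and the coins of OFF are independent.

### 4.3 Approximation and recourse guarantees for OLR

**Theorem 2.** For every $\varepsilon\in[0,1/2]$ and arbitrary nonnegative similarities, OLR is $(1/2-\varepsilon)$-competitive. On every run, it makes $O(n\log(1/\varepsilon_n))$ moves in the first $n\ge2$ rounds. Thus its recourse is $O(\log(1/\varepsilon))$ for $\varepsilon>0$, and $O(\log n)$ for $\varepsilon=0$.

*Proof sketch (full proof in Appendix A.2).* A heavy epoch has ratio at least $0.56$, and a light epoch at least $1/2-\varepsilon-3m/(2s)$. The choice of $p$ balances the two. Each epoch costs $O(m)$ moves on average, which we charge to the points $q+1,\dots,s$. A point stops being charged once the total weight has grown by a factor $1/\varepsilon_n$ since its arrival. ∎

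**Complexity of OLR.** Each round takes expected polynomial time. The first $n$ rounds call OFF only $O(\log^2n)$ times, however fast the weights grow. Outside these calls, OLR uses the similarities only through the totals $W_t$.

## 5 Limits of online algorithms

**Theorem 3.** Consider a $c$-competitive online algorithm with recourse $r$. It may be randomized and may use unlimited computation.

- **(a)** If $r$ is a constant, then $c\le\frac13+4r$. In particular, $c\le\frac13$ without moves.
- **(b)** If $r$ is a constant, then $c\le\frac12-2^{-256r-30}$.
- **(c)** If $r(n)=o(n)$, then $c\le\frac12$.
- **(d)** If $r(n)=o(n)$ and the algorithm is deterministic, then $c\le\frac13$.
- **(e)** If $r=0$ and the algorithm is deterministic, then $c\le6/k$ for every integer $k\ge2$. This holds already on integer similarities with $O(n\log k)$ bits.

All five statements remain true if the ratio is required only for sufficiently large $n$.

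*Proof sketch (full proof in Appendices A.3 and A.4).* For (a)–(c), new points are made similar to small random groups of old points. The optimum gathers each group and earns almost $nW_n$. An algorithm that moves few leaves does no better than if the new points were equally similar to all the old ones. That situation yields $1/3$ when half the points are new, and $1/2$ when one point is new. Part (b) repeats the construction with nested groups and doubling weights. In (d) and (e), the adversary chooses the similarities after seeing the current tree. ∎

Parts (a) and (e) show that the constant and the precision requirement for BTD are best possible. Parts (b) and (c) show the same for the tradeoff and the constant of OLR. Part (d) shows that its randomization is necessary.

## 6 Conclusion

Without moves, the optimal online ratio for the MW revenue is $1/3$. A deterministic top down rule attains it asymptotically on $o(n)$-bit similarities, with no separation assumption. With constant recourse $r$ the optimal ratio becomes $1/2-2^{-\Theta(r)}$, and logarithmic recourse achieves the best ratio available to any sublinear recourse. Our recourse bounds are amortized and count single leaves. We leave open the tradeoffs for a worst-case budget per round and for moves of whole subtrees.

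## A Proofs of the main results

### A.1 Proof of Theorem 1

Call a node *reachable* if all its proper ancestors are open. For a split with sides of sizes $a$ and $b$, put $m=a+b$ and
$$\Phi(a,b)=\frac{2^m}{(m+1)\binom ma}.$$
Direct calculation gives $\Phi(a+1,b)=(1+\theta)\Phi(a,b)$ and $\Phi(a,b+1)=(1-\theta)\Phi(a,b)$. If $|a-b|\le1$, then $\binom ma$ is a largest binomial coefficient, so $\Phi(a,b)\le1$.

**Invariant.** We claim that the split of every reachable node satisfies
$$\bigl(U=0\text{ and }|a-b|\le1\bigr)\quad\text{or}\quad U\ge\tfrac12\Phi(a,b).\tag{3}$$
A leaf satisfies the first alternative. Every other split created or changed by an update arises by adding $x$ to the chosen side of a reachable node's split. This includes the split of the new parent in case (ii), while $S$ itself keeps its old split. No previously unreachable node becomes reachable. So it suffices to check that adding $x$ to its chosen side preserves (3).

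Let $d=w(x,A)-w(x,B)$. If $x$ chooses $A$, the new surplus is $U+d\ge(1+\theta)U$. If it chooses $B$, the new surplus is $U-d\ge(1-\theta)U$. Hence the second alternative is preserved.

Now suppose the first alternative holds. If $d=0$, then $x$ joins a side of minimum size and that alternative persists. Otherwise the new surplus is $|d|\ge1$ and the new value of $\Phi$ is at most $2$, so the second alternative holds. This proves (3).

**Balance.** Hoeffding's inequality gives $\binom ma\le2^me^{-(a-b)^2/(2m)}$. Under the second alternative, therefore, $e^{(a-b)^2/(2m)}\le2(m+1)U\le2(n+1)W_n$. As $\Lambda\ge1$, both alternatives imply
$$|a-b|\le\sqrt{\Lambda m}\qquad\text{and}\qquad w(A)+w(B)\ge\tfrac12w(A\cup B).\tag{4}$$

**Revenue.** Let $f(m)=(m-\sqrt{\Lambda m})/3$. We show by induction that the subtree at a reachable node $S$ of size $m$, viewed as a hierarchy on $S$, has revenue at least $f(m)\,w(S)$.

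This is trivial if $f(m)\le0$. That case covers closed nodes, for which (4) gives $m\le\Lambda$. Otherwise $S$ is open, with reachable children $A$ and $B$. Since $2a\le m+\sqrt{\Lambda m}$,
$$f(a)+b=m-\frac{2a}3-\frac{\sqrt{\Lambda a}}3\ge2f(m),$$
and likewise $f(b)+a\ge2f(m)$. Therefore
$$\operatorname{Rev}(S)=\operatorname{Rev}(A)+\operatorname{Rev}(B)+b\,w(A)+a\,w(B)\ge2f(m)\bigl(w(A)+w(B)\bigr)\ge f(m)\,w(S).$$
At the root this is the claimed bound, and (1) gives the ratio.

**Visited nodes.** By (4), the children of a reachable open node of size $m\ge4\Lambda$ have size at most $3m/4$. So a pass visits $O(\log n+\Lambda)=O(\Lambda)$ nodes. ∎

### A.2 Proof of Theorem 2

The epochs and their parameters depend only on the input. Epoch $e$ is heavy with probability $p_e$. By telescoping, any run of consecutive epochs contains at most $1+\sum p_e$ heavy ones, where the sum is over that run.

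**Revenue.** Fix a round $t$ in an epoch with parameters $s,q,m,p$.

Suppose the epoch is heavy. Restricting an optimal hierarchy on $[t]$ to $[s]$ lowers the earnings of each pair in $[s]$ by at most $t-s$. By (1) and the definition of an epoch, the other pairs contribute at most $(t-2)(W_t-W_s)\le0.03\,\mathrm{OPT}_t$. Thus
$$\mathrm{OPT}_s+(t-s)W_s\ge0.97\,\mathrm{OPT}_t.$$
Each insertion at the root adds at least $W_s$ to the revenue. So the conditional expected revenue is at least
$$0.58\,\mathrm{OPT}_s+(t-s)W_s\ge0.56\,\mathrm{OPT}_t.$$
This settles the case $p=1$.

Suppose that $p<1$, so that $m<s/25$, and that the epoch is light. From $s\le t\le s+m-1$ we get
$$\frac{q-1}{t-2}\ge1-\frac{2m-2}{s-2}\ge1-\frac{2m}s.$$
Also $W_q\le\varepsilon_sW_t$ and $\varepsilon_s\le\varepsilon+m/s$. By the observation after Definition 3, the conditional expected revenue is at least
$$\frac{q-1}2(W_t-W_q)\ge\frac12\Bigl(1-\frac{2m}s\Bigr)(1-\varepsilon_s)\,\mathrm{OPT}_t\ge\Bigl(\frac12-\varepsilon-\frac{3m}{2s}\Bigr)\mathrm{OPT}_t.$$
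Averaging the two cases gives ratio at least $\frac12+0.06p-\varepsilon-\frac{3m}{2s}=\frac12-\varepsilon$.

**Converting one tree into another.** If hierarchies $T$ and $T'$ on the same points agree after deleting a set $Z$, then $|Z|$ moves turn $T$ into $T'$. Indeed, suppose they agree on a nonempty set $Y$, and let $z\notin Y$. In the restriction of $T'$ to $Y\cup\{z\}$, let $C$ be the sibling of $z$. Delete $z$ from $T$ and insert it at the smallest cluster containing $C$. The trees now agree on $Y\cup\{z\}$, and we repeat. Any two trees agree on a singleton, so $Z$ may also be the whole point set.

**The sum of the parameters $m_e$.** Consider the epochs that start by round $n$, and let $M=\sum_em_e$. The last epoch contributes at most $n$. The epochs with $s_{e+1}=s_e+m_e$ together contribute at most $n$.

Each remaining epoch has $W_{s_{e+1}}>1.01\,W_{s_e}$. Charge one unit to each of its points $j\in(q_e,s_e]$. Such a point satisfies
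$$W_j\le W_{s_e}<W_j/\varepsilon_{s_e}\le W_j/\varepsilon_n,$$
so it is charged at most $1+\log_{1.01}(1/\varepsilon_n)$ times. Hence $M=O(n\log(1/\varepsilon_n))$.

**Moves.** Starting the first epoch costs at most $n$ moves. Passing from a light epoch $e$ to a light epoch $e+1$ costs at most $|q_{e+1}-q_e|$, since the two caterpillars agree after deleting the points with indices between these values. We have $q_{e+1}-q_e\le s_{e+1}-q_e\le2m_e$ and $q_e-q_{e+1}\le m_{e+1}$. These transitions therefore cost at most $3M$ in total.

Entering and leaving a heavy epoch $e$ costs at most $s_e+s_{e+1}\le3s_e$. The epochs with $s_e\in[2^h,2^{h+1})$ form a consecutive run $E_h$, so
$$\sum_{e\in E_h\text{ heavy}}s_e\le2^{h+1}\Bigl(1+\sum_{e\in E_h}p_e\Bigr)\le2^{h+1}+50\sum_{e\in E_h}m_e.$$
Summing over $h$ gives at most $4n+50M$. The total number of moves is thus at most $13n+153M$, as required.

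Finally, applying the bound on $M$ at round $\min\{n,2^{h+1}\}$ gives $\sum_{e\in E_h}p_e=O(\log n)$. So OFF is called $O(\log^2n)$ times. ∎

### A.3 Lemmas for Theorem 3

For a hierarchy $T$ on $n$ points, let $K_T(x,u)=n-|\operatorname{lca}(x,u)|$, with $K_T(x,x)=n-1$. For a probability measure $\sigma$ on the points, let
$$g_T(x,\sigma)=\sum_u\sigma(u)K_T(x,u).$$
For two such measures, let $\operatorname{disc}_T(\sigma,\nu)=\max_C|\sigma(C)-\nu(C)|$, taken over the clusters of $T$. A set written in place of a measure stands for the uniform measure on it. We drop the subscript $T$ when it is clear.

Writing $\operatorname{sib}(C)$ for the sibling of a non-root cluster $C$, we have
$$K_T(x,u)=\sum_{C\ni x,u}|\operatorname{sib}(C)|,\tag{5}$$
where the sum is over non-root clusters.

**Lemma 1.** The matrix $K_T$ is positive semidefinite, and its entries sum to at most $n^3/3$.

*Proof.* By (5), $K_T=\sum_C|\operatorname{sib}(C)|\,\mathbf 1_C\mathbf 1_C^{\top}$. In each triple of points, exactly one lies outside the lca of the other two. So the entries sum to $2\binom n3+n(n-1)=(n^3-n)/3$. ∎

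**Lemma 2.** Let $T$, on $n$ points, arise from $T_0$ by insertions and moves. Let $Z$ be the set of points of $T_0$ that were moved. For all probability measures $\sigma,\nu$ on the points of $T_0$ and every point $x$ of $T$,
$$g_T(x,\sigma)\le g_T(x,\nu)+n\bigl(\operatorname{disc}_{T_0}(\sigma,\nu)+\sigma(Z)+\nu(Z)\bigr).$$

*Proof.* The two trees agree on the unmoved points of $T_0$. On those points, any cluster $C$ of $T$ coincides with a set $C_0$ that is empty or a cluster of $T_0$. Hence
$$\sigma(C)\le\sigma(C_0)+\sigma(Z)\le\nu(C)+\nu(Z)+\operatorname{disc}_{T_0}(\sigma,\nu)+\sigma(Z).$$
Multiply by $|\operatorname{sib}(C)|$ and sum over the non-root clusters containing $x$. These multipliers sum to $n-1$, so (5) gives the claim. ∎

**Lemma 3.** Let a set $O$ of points of a fixed hierarchy be partitioned into blocks of equal size. Let $S$ be the union of $k$ blocks sampled uniformly without replacement. Then $\mathbb E\operatorname{disc}(S,O)\le\eta_k:=5k^{-1/4}$.

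*Proof.* We use the usual Glivenko–Cantelli argument. List $O$ in left-to-right leaf order, so that clusters are intervals. The fraction of $S$ in a fixed prefix is the mean of $k$ numbers in $[0,1]$ sampled without replacement. Its expectation is the fraction of $O$ in that prefix, and its variance is at most $1/(4k)$.

Put $h=\lceil k^{1/4}\rceil$ and consider the prefixes of length $\lfloor j|O|/h\rfloor$ for $0<j<h$. The expected maximum error over these is at most $(h-1)/(2\sqrt k)$. By monotonicity, passing to all prefixes adds at most $1/h+1/|O|$. The total is at most $\frac52k^{-1/4}$, and an interval is a difference of two prefixes. ∎

**Lemma 4.** Let the $n$ points of $T$ be partitioned into nonempty sets $O$ and $R$. There are numbers $z_y\in[0,1]$, $y\in R$, such that for all $x\in R$,
$$g_T(x,O)\le\frac{|O|}2-\frac{|O|}2z_x^2+\sum_{y\in R}z_y.$$
In particular, $g_T(x,O)\le n-|O|/2$.

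*Proof.* Let $D(y)$ count the ordered pairs $(u,v)\in O^2$, including those with $u=v$, for which $y\notin\operatorname{lca}(u,v)$. Put $z_y=\sqrt{D(y)}/|O|$. The quantity $|O|\,g_T(x,O)$ counts the pairs $(u,v)$ with $u\in O$ and $v\notin\operatorname{lca}(x,u)$.

For distinct $u,v\in O$, exactly one of $x,u,v$ lies outside the lca of the other two. So the counted pairs with $v\in O$ number $(|O|^2-D(x))/2$.

For $v=y\in R$, let $Q$ be the set of $u\in O$ with $y\notin\operatorname{lca}(x,u)$. If $Q$ is nonempty, it lies in the largest cluster that contains $x$ and avoids $y$. Thus $|Q|^2\le D(y)$. Adding these counts and dividing by $|O|$ proves the lemma. ∎

### A.4 Proof of Theorem 3

In (a)–(c), the input is random and independent of the algorithm's coins. As in Yao's principle, the guarantees of Definition 2 also hold on average over the input. Similarities that are not specified are zero.

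**Part (a).** Let $k$ divide $N$, and put $n=2N$. First present a set $O$ of $N$ points with no similarities. Partition $O$ uniformly at random into groups of size $k$. Then present a set $X$ of $N$ further points, $k$ for each group. Each $x\in X$ has similarity $1$ to the members of its group $S_x$.

Placing each group in one subtree with its $k$ new points shows that $\mathrm{OPT}_n\ge(n-2k)W_n$.

The algorithm earns $W_n$ times the average of $g(x,S_x)$ over $x\in X$. Apply Lemmas 2 and 3 with $T_0=T_N$. The average of $|Z\cap S_x|/k$ is $|Z|/N$, and $\mathbb E|Z|\le2rN$. Hence, with $K=K_{T_n}$,
$$\frac{\mathbb E\operatorname{Rev}(T_n)}{W_n}\le\frac{\mathbb E\,\mathbf 1_X^{\top}K\mathbf 1_O}{N^2}+n(\eta_k+4r).$$
By Lemma 1,
$$4\,\mathbf 1_X^{\top}K\mathbf 1_O=\mathbf 1^{\top}K\mathbf 1-(\mathbf 1_X-\mathbf 1_O)^{\top}K(\mathbf 1_X-\mathbf 1_O)\le n^3/3.$$
So $c\,(1-2k/n)\le\frac13+\eta_k+4r$. Let $N\to\infty$ and then $k\to\infty$.

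**Part (b).** Put $L=2\lceil128r\rceil+26$, $P=2^L$ and $b=k^{P+1}$, where $k$ is large.

*The input.* The stream consists of batches $B_1,\dots,B_{2P}$ of $b$ points each. The first $P$ batches have no similarities among them. Divide their points into $b$ *blocks*, each containing one point from every batch.

Before each batch $i>P$, partition the current blocks uniformly at random into groups of $k$, and merge each group into one block. Distribute $B_i$ equally among the merged blocks. Let $O_i=B_1\cup\dots\cup B_{i-L}$. For $x\in B_i$, let $S_x$ be the part of $O_i$ in the block of $x$ at this time. The point $x$ has equal similarity to all members of $S_x$, with total $2^i/b$.

Fix $j\in\{P+L,\dots,2P\}$ and consider round $n=jb$. There are at least $k$ blocks of equal size, with no similarity between them. Hence $\mathrm{OPT}_n\ge(1-1/k)\,nW_n$. We also have $W_n\le2^{j+1}$, and $|O_i|\ge Pb/2\ge n/4$ for all $i>P$. With $g=g_{T_n}$, define
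$$Y_j=2^{-j}\Bigl(\operatorname{Rev}(T_n)-\frac{nW_n}2\Bigr)=\sum_{i=P+1}^j\frac{2^{i-j}}b\sum_{x\in B_i}\Bigl(g(x,S_x)-\frac n2\Bigr).$$
Let $Y_j'$ be the same sum with $g(x,O_i)$ in place of $g(x,S_x)$.

*Step 1: the blocks are of little use to the algorithm.* Let $\rho_l$ be the expected number of moves during batch $l$. Given the earlier blocks, the merge before batch $i$ is independent of the tree $T_{(i-1)b}$. Moreover, the sets $S_x$ for $x\in B_i$ cover $O_i$ uniformly. Lemmas 2 and 3, applied to that tree, give
$$\mathbb E\,\frac1b\sum_{x\in B_i}\bigl(g(x,S_x)-g(x,O_i)\bigr)\le n\eta_k+\frac{2n}{|O_i|}\sum_{l=i}^j\rho_l.$$
Therefore
$$\mathbb EY_j\le\mathbb EY_j'+2n\eta_k+8H_j,\qquad H_j=\sum_{i=P+1}^j2^{i-j}\sum_{l=i}^j\rho_l.\tag{6}$$
The coefficient of $\rho_l$ in $\sum_jH_j$ is at most $\sum_{i\le l}2^{i-l}\sum_{j\ge l}2^{l-j}\le4$. Also $\sum_l\rho_l\le2Pbr$. There are at least $P/2$ choices of $j$, so we may fix one with $H_j\le16rb$.

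*Step 2: every tree has $Y_j'\le(12-L/2)b$.* Let $O=O_j$, and let $R=[n]\setminus O$ consist of the last $L$ batches. Take $x\in B_i$ and put $a=j-i$. If $a\ge L$, Lemma 4 gives
$$g(x,O_i)-\frac n2\le\frac{n-|O_i|}2=\frac{(a+L)b}2\le ab.$$
If $a<L$, then $x\in R$ and $g(x,O_i)\le\frac{|O|}{|O_i|}\,g(x,O)\le g(x,O)+4ab$.

For $x\in B_i\subseteq R$, put $\mu_x=2^{i-j}/b$, so that $1\le\sum_{x\in R}\mu_x\le2$. Using $\sum_aa2^{-a}=2$ and $n=|O|+Lb$, we obtain
$$Y_j'\le8b-\frac{Lb}2+\sum_{x\in R}\mu_x\Bigl(g(x,O)-\frac{|O|}2\Bigr).$$
By Lemma 4, the last sum is at most
$$\sum_{y\in R}\Bigl(2z_y-\frac{\mu_y|O|}2z_y^2\Bigr)\le\sum_{y\in R}\frac2{\mu_y|O|}\le\frac{2b^2\,2^L}{|O|}\le4b.$$
The first inequality maximizes each quadratic over $z_y$. This completes Step 2.

*Conclusion.* By (6) and the choice of $L$,
$$\mathbb EY_j\le(12-L/2+128r)\,b+2n\eta_k\le-n\Bigl(\frac1{2P}-2\eta_k\Bigr),$$
which is negative for large $k$. Since $2^j\ge W_n/2$, it follows that
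$$c\Bigl(1-\frac1k\Bigr)\le\frac{\mathbb E\operatorname{Rev}(T_n)}{nW_n}\le\frac12-\frac1{4P}+\eta_k.$$
Let $k\to\infty$ and note that $4P\le2^{256r+30}$.

**Part (c).** Fix $\delta\in(0,1)$, let $N\to\infty$, and put $k=\lfloor\delta N\rfloor$. The first $N$ points have no similarities. For $N<t\le2N$, point $t$ has similarity $N^t/k$ to each member of a $k$-set $S_t\subseteq[t-1]$. Then $W_{t-1}=o(N^t)$, so
$$\frac{\operatorname{Rev}(T_t)}{N^t}\le g_{T_t}(t,S_t)+o(t),\qquad\frac{\mathrm{OPT}_t}{N^t}\ge t-k-1\ge(1-\delta)t-1.\tag{7}$$
Choose the sets $S_t$ independently and uniformly. One of these $N$ rounds has at most $2r(2N)=o(N)$ expected moves. For this round $t$, apply Lemmas 2–4 with $T_0=T_{t-1}$, $O=[t-1]$ and singleton blocks. They give $\mathbb E\,g_{T_t}(t,S_t)\le t/2+o(t)$. By (7), $c\,(1-\delta)\le1/2$. Let $\delta\to0$.

**Part (d).** We use the input of part (c), but choose $S_t$ from the tree $T_{t-1}$. As the algorithm is deterministic, this defines a fixed stream.

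We need one observation. In any hierarchy, if $y$ minimizes $|\operatorname{lca}(x,y)|$ over a set $Y$, then $y\in\operatorname{lca}(x,u)$ for every $u\in Y$. Hence
$$K(x,u)\le K(y,u)\quad\text{for all }u\in Y.\tag{8}$$

Now let $K=K_{T_{t-1}}$, and let $\nu$ be uniform on $[t-1]$. In the manner of an equilibrium measure, let $\mu$ minimize $\mu^{\top}K\mu$ among probability vectors with entries at most $1/k$. Let $\lambda$ be the maximum of $K\mu$ on the support of $\mu$. By (8), every entry of $K\mu$ is at most $\lambda$.

Every $v$ with $\mu(v)<1/k$ has $(K\mu)(v)\ge\lambda$. Otherwise, shifting a little mass to $v$ from a support point attaining $\lambda$ would lower $\mu^{\top}K\mu$. At most $k$ points have $\mu(v)=1/k$. Using Cauchy–Schwarz, the feasibility of $\nu$ and Lemma 1, we get
$$(1-\delta)\lambda\le\nu^{\top}K\mu\le\sqrt{\nu^{\top}K\nu\cdot\mu^{\top}K\mu}\le\nu^{\top}K\nu\le t/3.$$

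List the leaves of $T_{t-1}$ from left to right. Let $S_t$ consist of the leaves at which the cumulative $\mu$-mass first reaches $1/k,2/k,\dots,1$. These are $k$ distinct leaves, and $\operatorname{disc}_{T_{t-1}}(S_t,\mu)\le2/k$. Lemma 2 with $T=T_0=T_{t-1}$ gives $g_{T_{t-1}}(y,S_t)\le\lambda+2t/k$ for every $y\in[t-1]$.

In some round $t$, the set $Z$ of moved old points has size $o(N)$. Apply (8) in $T_t$ with $x=t$ and $Y=[t-1]\setminus Z$. For the resulting $y$ and every $u\in Y$,
$$K_{T_t}(t,u)\le K_{T_t}(y,u)\le K_{T_{t-1}}(y,u)+|Z|+1.$$
Only an $o(1)$ fraction of $S_t$ lies in $Z$, so $g_{T_t}(t,S_t)\le\lambda+o(t)$. By (7), $c\,(1-\delta)^2\le1/3$. Let $\delta\to0$.

**Part (e).** Start with any number $N\ge2k+2$ of points with no similarities. Each later point $t$ brings total similarity $d_t=k(k+1)^t$, divided equally among either one or $k$ earlier points. These similarities are integers with $O(t\log k)$ bits. Since $W_{t-1}\le d_t/k$, the earlier pairs contribute at most $td_t/k$ to the revenue. Also $\mathrm{OPT}_t\ge(t-k-1)d_t\ge td_t/2$.

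The adversary builds a path $C_0\supset C_1\supset\dots\supset C_k$ in the algorithm's tree. Here $C_0$ is the root, and $C_{i-1}$ has children $C_i$ and $Q_i$. Write $\ell_i=|Q_1|+\dots+|Q_i|$, with $\ell_0=0$, and let $t$ denote the current number of points.

Stage $i$ begins with $\ell_{i-1}\le t/k$, so $C_{i-1}$ is not a leaf. Name its children $C_i$ and $Q_i$, and fix $u\in C_i$. While $\ell_i>t/k$, present a point $x$ that is similar only to $u$.

Suppose $x$ is inserted at a node outside the subtree rooted at $C_i$. Then $\operatorname{lca}(x,u)\supseteq C_{i-1}$, so this pair earns at most $\ell_{i-1}\le t/k$. The revenue is at most $2td_t/k$, which gives $c\le4/k$, and we stop. Otherwise $x$ joins $C_i$ and the sets $Q_1,\dots,Q_i$ are unchanged. As $t$ grows and $\ell_i$ does not, the stage ends.

After stage $k$, present a point $x$ that is equally similar to one point $u_i$ of each $Q_i$. It is inserted within at most one of the subtrees $Q_i$. For every other $i$, we have $\operatorname{lca}(x,u_i)\supseteq C_k$, so that pair earns at most $\ell_k\le t/k$. The exceptional pair, the other new pairs and the earlier pairs each contribute at most $td_t/k$. The revenue is at most $3td_t/k$, and so $c\le6/k$.

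In each of the five parts, the round used can be taken arbitrarily large. This proves the last assertion of the theorem. ∎
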